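# Regularity of optimal flows in incompressible image interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Lorenz interpolate between two images by optimal control of a transport equation, with a time-dependent divergence-free velocity and an $H^s$ penalty. Sobolev embedding gives a regular flow only for $s>d/2+1$. We show that optimal velocities need much less. Let the domain be $\mathbb R^d$, $d\ge2$, or a smooth bounded convex planar domain with zero boundary values, and let the images be bounded and square integrable. For every $s>1$ and every regularization parameter, the flow of every minimizer consists of $C^{1,\alpha}$ diffeomorphisms, $0<\alpha<\min(1,s-1)$, and hence preserves $BV$. On a disc and on $\mathbb R^d$, $d\geq3$, this fails for $s=1$. There we construct two continuous $BV$ images whose unique optimal interpolation is not in $BV$ at any positive time.

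## 1 Introduction

One way to generate frames between two images is to transport the first image by a flow which brings it close to the second. Building on the control formulation of Borzì, Ito and Kunisch [4], Chen and Lorenz [9] studied this problem for incompressible flows and planar images of bounded variation. Velocities which are almost Lipschitz can already destroy $BV$ regularity [10]. They therefore use an $H^3$ penalty in their analysis. Their algorithm uses the cheaper $H^1$ penalty, for which they give up the $BV$ model.

The same gap runs through diffeomorphic image matching. Its theory assumes that the velocity space embeds into $C^1$ [14, 23], which for $H^s$ means $s>d/2+1$; see Bruveris and Vialard [6]. Computations often use $H^1$ or $H^2$. Mang and Biros [22] leave open, for their related models, whether this preserves the smoothness of images. Below the embedding, minimizers are known to exist for $H^1$ velocities [8] and even for $BV$ velocities [20], and the $H^1$ optimality conditions have been studied formally [15]. For general Sobolev velocities, the flow is Lipschitz outside sets of small measure [11], but transported functions can lose their regularity instantly [2].

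In this paper we ask how strong the penalty must be for the *optimal* flow to preserve $BV$. For bounded images, on $\mathbb R^d$ or on a smooth bounded convex planar domain, every order $s>1$ suffices, and the optimal flow consists of $C^{1,\alpha}$ diffeomorphisms (Theorem 2). No smallness is assumed. In particular, on such domains $H^2$ can replace $H^3$ in the model of [9], and $H^2$ also suffices in $\mathbb R^3$. The order $s=1$ does not suffice on a disc or in $\mathbb R^d$, $d\ge3$, however large the regularization parameter is (Theorem 3).

The key observation is that changing the velocity in a thin tube around one trajectory affects only the particles which enter the tube. We combine it with several known ideas. Comparison with a harmonic replacement, at a cost bounded by a volume, comes from free boundary problems [3]; see [12] for Stokes and higher-order versions. Its use across scales follows Campanato [7], whose method Goldman and Otto [18] brought to optimal transport. We count particles by their flux as Aizenman does [1], and integrate a maximal function along trajectories as Crippa and De Lellis do [11]. The counterexample accumulates strain from many scales at one point, a mechanism familiar from the Euler equations [5, 21]. The additional task here is to make such a flow a global minimizer.

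## 2 Modeling

We consider two settings:

- **(A)** $d=2$, $\Omega$ is bounded, open and convex with $C^\infty$ boundary, and $\mu=0$;
- **(B)** $d\ge2$, $\Omega=\mathbb R^d$, and $\mu=1$.

Functions on $\Omega$ are extended by zero. For real $s\ge1$ define the Hilbert spaces
$$V=\{b\in H^s(\mathbb R^d)^d:\ \operatorname{div}b=0,\ \operatorname{supp}b\subset\bar\Omega\},\qquad \|b\|_V=\|(\mu-\Delta)^{s/2}b\|_{L^2(\mathbb R^d)},$$
and $Y=L^2(0,T;V)$. The images $u_0,u_T\in L^2(\Omega)$ are bounded. Given $\lambda>0$, we minimize
$$J(b)=\frac12\|u(T)-u_T\|_{L^2}^2+\frac\lambda2\|b\|_Y^2 \tag{1}$$
over $b\in Y$, subject to
$$\partial_tu+b\cdot\nabla u=0,\qquad u(0)=u_0 .$$
Multiplying both images by $c$ and $\lambda$ by $c^2$ does not change the minimizers, so we assume $|u_0|,|u_T|\le1$.

In setting (A) we have $\|b\|_V=\|\nabla\Delta b\|_{L^2}$ for $s=3$ and $\|b\|_V=\|\nabla b\|_{L^2}$ for $s=1$. These are the two penalties of [9].

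## 3 Analysis of Regularity for $s>1$

We first recall the solution theory. Next we bound the local energy of a minimizer by its velocity gradient along a trajectory, and then bound the gradient by the local energies. The first bound is sublinear, so the two together give a uniform estimate.

### 3.1 Basic Theory of Sobolev Flows

The facts in this subsection hold for all $s\geq1$.

**Theorem 1 (DiPerna–Lions [13]).** *Let $b\in L^2(0,T;H^1(\mathbb R^d)^d)$ be divergence free. There are measure-preserving maps $\Phi_t$, invertible up to null sets, such that for a.e. $x$ the curve $t\mapsto\Phi_t(x)$ is an absolutely continuous integral curve of $b$ starting at $x$. For $u_0\in L^2$ and $q\in L^1(0,T;L^2)$, the problem $\partial_tu+\operatorname{div}(bu)=q$, $u(0)=u_0$, has exactly one weak solution in $L^\infty(0,T;L^2)$, given by*
$$u(t,\Phi_t(x))=u_0(x)+\int_0^tq(\tau,\Phi_\tau(x))\,d\tau. \tag{2}$$

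For $b\in Y$ the flow preserves $\Omega$ up to null sets, because $\operatorname{div}(b1_\Omega)=0$. Since it preserves measure,
$$J(b)=\text{const}-\int u(T)u_T\,dx+\frac\lambda2\|b\|_Y^2 .\tag{3}$$

Minimizers exist by the usual argument. A minimizing sequence has a subsequence $b_n\rightharpoonup b$ in $Y$. The states $u_n$ are bounded in $L^\infty(0,T;L^2\cap L^\infty)$, and $\partial_tu_n$ is bounded in $L^2(0,T;H^{-1})$. A further subsequence thus converges in $C([0,T];H^{-1}_{\rm loc})$. We can pass to the limit in $b_nu_n$ and use weak lower semicontinuity in (1).

Write $(f)_B$ for the mean of $f$ on $B$, and let $Mf(y)=\sup_{r>0}(|f|)_{B_r(y)}$. The operator $M$ is bounded on $L^2$. At Lebesgue points $y,y'$ of $f\in H^1$, Poincaré's inequality on dyadic balls gives the standard estimates
$$(|f-f(y)|)_{B_r(y)}\le Cr\,M\nabla f(y),\qquad |f(y)-f(y')|\le C|y-y'|\big(M\nabla f(y)+M\nabla f(y')\big). \tag{4}$$
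For $b\in Y$ put
$$I(x)=\int_0^T M\nabla b(t)(\Phi_t(x))\,dt .$$
Measure preservation gives $I\in L^2$, so $I$ is finite almost everywhere.

### 3.2 Comparison in a Tube

Let $r_k=8^{-k}r_0$, with a fixed $r_0>\operatorname{diam}\Omega$ in (A) and $r_0=1$ in (B). For $y\in\bar\Omega$ and $k\ge1$, let $V_k(y)$ be the closure of the set of fields in $V$ with compact support in the open ball $B_{r_k}(y)$. Set $V_0(y)=V$. Denote the orthogonal projection onto $V_k(y)$ by $P_k(y)$, and put
$$\delta_k(f,y)=r_k^{-d/2}\|P_k(y)f\|_V .$$
The distance from $f$ to $V_k(y)$ is upper semicontinuous in $y$. By polarization and separability, $P_k(y)f$ is therefore Borel measurable in $(y,f)$.

**Lemma 1.** *If $b$ minimizes $J$, then for a.e. $x\in\Omega$ and all $k\ge1$,*
$$\int_0^T\delta_k(b(t),\Phi_t(x))^2\,dt\le\frac{C(d)}\lambda\,(1+I(x)).$$

*Proof.* Put $r=r_k$ and $\gamma(t)=\Phi_t(x)$. By Fubini's theorem we may assume that, for a.e. $t$, the point $\gamma(t)$ is a Lebesgue point of $b(t)$ with value $\dot\gamma(t)$. Let
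$$Z=\{z:\ |\Phi_t(z)-\gamma(t)|\le r\text{ for some }t\in[0,T]\}.$$
Choose $\chi\in C_c^\infty(B_{2r}(0))$ with $0\le\chi\le1$, $\chi=1$ on $\bar B_r(0)$ and $|\nabla\chi|\le2/r$. For a.e. $z\in Z$,
$$1\le\chi(z-x)+\int_0^T|\nabla\chi(\Phi_t(z)-\gamma(t))|\,|b(t,\Phi_t(z))-\dot\gamma(t)|\,dt .$$
Integrating in $z$ and using measure preservation and (4), we get
$$|Z|\le|B_{2r}|+\frac2r\int_0^T\!\!\int_{B_{2r}(\gamma(t))}|b(t,y)-\dot\gamma(t)|\,dy\,dt\le Cr^d(1+I(x)). \tag{5}$$

Consider the competitor $\tilde b(t)=b(t)-P_k(\gamma(t))b(t)$, with state $\tilde u$. The transport of $u_01_{Z^c}$ by $b$ vanishes a.e. on $\bar B_r(\gamma(t))$, and $\tilde b(t)=b(t)$ outside this ball. So it also solves the transport equation for $\tilde b$. By uniqueness, $\tilde u(T)-u(T)$ is the difference of two transports of $u_01_Z$. Hence $\|\tilde u(T)-u(T)\|_{L^1}\le2|Z|$.

Now (3) and orthogonality give
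$$0\le J(\tilde b)-J(b)\le2|Z|-\frac\lambda2\int_0^T\|P_k(\gamma(t))b(t)\|_V^2\,dt,$$
and the claim follows from (5). ∎

### 3.3 Local Elliptic Estimates

For the rest of Section 3, let $s>1$ and $0<\alpha<\min(1,s-1)$. Constants may depend on $d,\Omega,s,\alpha$. Hölder seminorms are denoted by $[\,\cdot\,]_\alpha$ and Bessel potential spaces by $H^\sigma_p$.

Near the boundary we use the following consequence of Grubb's theory. *In setting (A), let $\sigma>0$, $2\le p<\infty$ and $1/p+1/q=1$. If $\psi\in H^\sigma(\mathbb R^2)$ is supported in $\bar\Omega$, then*
$$\|\psi\|_{H_p^\sigma}\le C\sup\big\{\langle(-\Delta)^\sigma\psi,\phi\rangle:\ \phi\in C_c^\infty(\Omega),\ \|\phi\|_{H_q^\sigma}\le1\big\}. \tag{6}$$

Indeed, by [19, Theorem 2], the restriction of $(-\Delta)^\sigma$ to $\Omega$ is Fredholm from the $H^\sigma_p$ functions supported in $\bar\Omega$ to $H_p^{-\sigma}(\Omega)$. The same theorem says that a solution with data in $H_p^{-\sigma}(\Omega)$ lies in $H_p^\sigma$ as soon as it lies in $H_p^t$ for some $t>\sigma-1/q$. This hypothesis holds here because $H^\sigma\subset H_p^{\sigma-1+2/p}$. The operator is injective by positivity, and (6) follows.

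**Lemma 2.** *Let $y\in\bar\Omega$, $k\ge0$, and let $h\in V_k(y)$ be orthogonal to $V_{k+1}(y)$. Then on $B_{r_{k+2}}(y)$,*
$$\sup|\nabla h|+r_k^\alpha[\nabla h]_\alpha\le Cr_k^{s-1-d/2}\|h\|_V .$$

*Proof.* Put $r=r_{k+1}$ and $\tilde h(z)=h(y+rz)$. We have
$$\|\tilde h\|_{H^s}\le Cr^{s-d/2}\|h\|_V. \tag{7}$$
This is immediate for $k=0$. For $k\geq1$ it is Poincaré's inequality, since $\tilde h$ is supported in $\bar B_8$. We must bound $\|\nabla\tilde h\|_{C^\alpha(B_{1/8})}$ by the right side of (7). If $s-1-\alpha\ge d/2$, this is Sobolev embedding. So assume $s-1-\alpha<d/2$.

*Interior case: $B_{r/4}(y)\subset\Omega$.* Let $L=(\mu r^2-\Delta)^s$. Testing the orthogonality with the fields $\partial_j\phi\,e_i-\partial_i\phi\,e_j$ gives $L(\partial_i\tilde h_j-\partial_j\tilde h_i)=0$ in $B_{1/4}$. As $\operatorname{div}\tilde h=0$, the distribution $g=-\Delta L\tilde h$ vanishes there.

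Take $\eta\in C_c^\infty(\mathbb R^d)$ equal to one near zero. Then
$$\tilde h=\eta(D)\tilde h+K*g,\qquad \hat K(\xi)=\frac{1-\eta(\xi)}{|\xi|^2(\mu r^2+|\xi|^2)^s}.$$
Outside $B_{1/16}$, the kernel $K$ agrees with a Schwartz function whose seminorms are bounded independently of $r$. Also $\|g\|_{H^{-s-2}}\le C\|\tilde h\|_{H^s}$. Thus $\|\tilde h\|_{C^2(B_{1/8})}\le C\|\tilde h\|_{H^s}$, as required.

*Boundary case.* Here we are in setting (A). Write $h=\operatorname{curl}\psi:=(\partial_2\psi,-\partial_1\psi)$, with $\psi$ supported in the convex set $\bar\Omega\cap\bar B_{8r}(y)$. Put $\sigma=s+1$. Then $(-\Delta)^\sigma\psi=0$ in $\Omega\cap B_r(y)$, and $\tilde\psi(z)=\psi(y+rz)$ satisfies $\|\tilde\psi\|_{H^\sigma}\le Cr^{\sigma-1}\|h\|_V$.

Choose $\chi\in C_c^\infty(B_1)$ equal to one on $B_{1/8}$. Set $\chi_r=\chi((\cdot-y)/r)$ and $F=[(-\Delta)^\sigma,\chi]\tilde\psi$. The commutator has order $2\sigma-1$, and the kernel of $(-\Delta)^\sigma$ is $O(|z|^{-2-2\sigma})$ away from zero. Hence
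$$\|F\|_{H^{1-\sigma}}+\sup_{|z|\ge2}|z|^{2+2\sigma}|F(z)|\le C\|\tilde\psi\|_{H^\sigma}. \tag{8}$$

Define $p>2$ by $2/p=s-1-\alpha$, and let $q$ be its conjugate exponent. For $\phi\in C_c^\infty(\Omega)$ put $\tilde\phi(z)=\phi(y+rz)$ and $\Theta=\|(-\Delta)^{\sigma/2}\tilde\phi\|_{L^q}$. By convexity, $\tilde\phi$ vanishes on a half-plane $\{z\cdot\nu\ge1\}$ with $|\nu|=1$.

Fix an integer $m>\sigma$. On $B_\rho$, $\rho\ge1$, the function $\tilde\phi$ equals, up to sign, its $m$-th finite difference with step $2\rho\nu$. This difference has $L^q$ norm at most $C\rho^\sigma\Theta$, by the embedding $\dot H^\sigma_q\subset\dot B^\sigma_{q,\infty}$ of homogeneous spaces. Consequently $\|\tilde\phi\|_{L^q(B_\rho)}\le C\rho^\sigma\Theta$, and on $B_4$ the function $\tilde\phi$ agrees with a function of $H^\sigma_q$ norm at most $C\Theta$.

Split $F$ by a cutoff supported in $B_4$ and equal to one on $B_2$. For the inner part use (8) and $H_q^\sigma(\mathbb R^2)\subset H^{\sigma-1}(\mathbb R^2)$. For the outer part use (8) and sum over dyadic annuli. This yields $|\langle F,\tilde\phi\rangle|\le C\|\tilde\psi\|_{H^\sigma}\Theta$. Since $\Theta\le Cr^{\sigma-2/q}\|\phi\|_{H^\sigma_q}$, we obtain
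$$|\langle(-\Delta)^\sigma(\chi_r\psi),\phi\rangle|=r^{2-2\sigma}|\langle F,\tilde\phi\rangle|\le Cr^{2/p-1}\|h\|_V\|\phi\|_{H^\sigma_q}.$$
By (6) and $H_p^\sigma\subset C^{2,\alpha}$, we conclude that $[\nabla^2(\chi_r\psi)]_\alpha\le Cr^{s-2-\alpha}\|h\|_V$. The bound on the supremum follows because $\chi_r\psi$ vanishes outside $B_r(y)$. ∎

For $f\in V$ and $y\in\bar\Omega$ define
$$N(f,y)=\sum_{k\ge0}r_k^{s-1-\alpha}\delta_k(f,y).$$

**Lemma 3.** *We have $M\nabla f(y)\le CN(f,y)$. At Lebesgue points $y,y'\in\Omega$ of $\nabla f$,*
$$|\nabla f(y)-\nabla f(y')|\le C|y-y'|^\alpha\big(N(f,y)+N(f,y')\big).$$

*Proof.* Omit $y$ from the notation and write
$$f=\sum_{j<k}(P_j-P_{j+1})f+P_kf .$$
The $j$-th summand has norm at most $r_j^{d/2}\delta_j$, and Lemma 2 controls it on $B=B_{r_{k+1}}(y)$. For the last term, (7) holds with $P_kf$ in place of $h$ and gives $(|\nabla P_kf|)_B\le Cr_k^{s-1}\delta_k$. Therefore
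$$(|\nabla f|)_B\le C\sum_{j\le k}r_j^{s-1}\delta_j\le CN,$$
$$\big(|\nabla f-(\nabla f)_B|\big)_B\le Cr_k^\alpha\sum_{j\le k}r_j^{s-1-\alpha}\delta_j\le Cr_k^\alpha N .$$
On balls of radius at least $r_1$, the mean of $|\nabla f|$ is at most $C\|f\|_V\le CN$. So both estimates hold for all radii, and the first claim follows.

Summing the oscillation estimate over dyadic radii gives $(|\nabla f-\nabla f(y)|)_{B_r(y)}\le Cr^\alpha N(f,y)$ at Lebesgue points. Take $r=|y-y'|$ and average over $B_r(y)\cap B_r(y')$ to obtain the second claim. ∎

### 3.4 Regularity of the Optimal Flow

**Theorem 2 (Regularity).** *In setting (A) or (B), let $s>1$ and $0<\alpha<\min(1,s-1)$. Let $u_0,u_T\in L^2(\Omega)$ satisfy $|u_0|,|u_T|\le1$, and let $b$ be any minimizer of (1). Then each $\Phi_t$ agrees a.e. with a volume-preserving $C^{1,\alpha}$ diffeomorphism of $\bar\Omega$, and*
$$\sup_{0\le t\le T}\big(\|D\Phi_t\|_{C^\alpha}+\|D(\Phi_t^{-1})\|_{C^\alpha}\big)\le e^{C(1+T/\lambda)} .$$
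*If $u_0\in BV(\Omega)$, then $u(t)\in BV(\Omega)$ for all $t$, with*
$$|Du(t)|(\Omega)\le e^{C(\sqrt{T/\lambda}+T/\lambda)}\,|Du_0|(\Omega).$$
*The constant depends only on $d,\Omega,s,\alpha$ and, in setting (B), on an upper bound for $\|u_0-u_T\|_{L^2}$.*

*Proof.* Put $\tau=T/\lambda$ and $n(x)=\int_0^TN(b(t),\Phi_t(x))\,dt$. Comparison with the zero field gives $\lambda\|b\|_Y^2\le\|u_0-u_T\|_{L^2}^2$, which controls the term $k=0$ in $N$. Lemma 1 controls the other terms. Since $\sum_k r_k^{s-1-\alpha}<\infty$, Lemma 3 and the Cauchy–Schwarz inequality give
$$I(x)\le Cn(x)\le C\sqrt\tau\,\sqrt{1+I(x)}\qquad\text{for a.e. }x\in\Omega .$$
We know that $I(x)$ is finite almost everywhere. Hence
$$I(x)+n(x)\le C(\sqrt\tau+\tau)\qquad\text{for a.e. }x\in\Omega. \tag{9}$$

Let $\Omega'\subset\Omega$ be a set of full measure on which (9) holds, and whose trajectories lie, for a.e. $t$, at points of $\Omega$ that are Lebesgue points of $b(t)$ and $\nabla b(t)$. By (4) and Gronwall's lemma,
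$$L^{-1}|x-x'|\le|\Phi_t(x)-\Phi_t(x')|\le L|x-x'|,\qquad L=e^{C(\sqrt\tau+\tau)},$$
for all $x,x'\in\Omega'$ and all $t$. So $\Phi_t$ extends to a bi-Lipschitz map on $\bar\Omega$. Its image is a closed subset of $\bar\Omega$ of full measure, and thus equals $\bar\Omega$.

The chain rule for the composition of a Sobolev function with a bi-Lipschitz map now gives, almost everywhere,
$$D\Phi_t(x)=\mathrm{Id}+\int_0^tA(t',x)D\Phi_{t'}(x)\,dt',\qquad A(t,x)=\nabla b(t,\Phi_t(x)).$$
For $x,x'\in\Omega'$ we have $\int_0^T|A(t,x)|\,dt\le I(x)$ and, by Lemma 3,
$$\int_0^T|A(t,x)-A(t,x')|\,dt\le CL^\alpha|x-x'|^\alpha(n(x)+n(x')).$$
Gronwall's lemma and (9) yield the stated bound for $D\Phi_t$. Since $|\det D\Phi_t|=1$, the bound for the inverse follows. Finally, $u(t)=u_0\circ\Phi_t^{-1}$, and composition with this volume-preserving diffeomorphism increases the total variation by at most the factor $L$. ∎

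**Remark 1.** The proof works for any nonnegative data term which is Lipschitz in $u(T)$ with respect to the $L^1$ norm, with constants depending on that term. It does not show that $b$ itself is Lipschitz. The competitor in Lemma 1 depends on time, so the proof does not cover minimization over stationary fields.

## 4 Loss of $BV$ Regularity for $s=1$

In this section $s=1$, and $\Omega$ is either the disc $\{x\in\mathbb R^2:|x-e_2|<1\}$ or $\mathbb R^d$ with $d\ge3$. Rescaling time turns $(T,\lambda)$ into $(1,\lambda/T)$. We will construct images of arbitrarily small amplitude, so after scaling them we may assume $T=\lambda=1$.

We first give a criterion for global optimality. Then we solve the optimality system with forces concentrating at the origin, whose strains add up without bound.

### 4.1 A Sufficient Optimality Condition

In both cases Hardy's inequality gives
$$\big\|w/|x|\big\|_{L^2}\le2\|w\|_V\qquad(w\in V). \tag{10}$$
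For the disc this follows from Hardy's inequality on convex domains, because $\operatorname{dist}(x,\partial\Omega)\le|x|$.

**Lemma 4.** *Let $\bar u,\bar v,\bar\zeta$ be transported by $\bar b\in Y$ from initial values in $L^2\cap L^\infty(\Omega)$. Suppose that at each time they belong to $W^{1,1}(\mathbb R^d)$, their gradients are bounded by $1/(8|x|)$, and $\bar\zeta\,\nabla\bar v=0$. Suppose also that, for a.e. $t$,*
$$\langle\bar b(t),w\rangle_V=\int\bar u(t)\,w\cdot\nabla\bar v(t)\,dx\qquad(w\in V). \tag{11}$$
*Then for any measurable $z_0$ with $|z_0|\le\bar\zeta(0)$, the field $\bar b$ is the unique minimizer for the images $u_0=\bar u(0)+z_0$ and $u_T=\bar v(1)$.*

*Proof.* Let $b=\bar b+w\in Y$. Denote by $U,\zeta,z$ the transports of $\bar u(0),\bar\zeta(0),z_0$ by $b$. Each $\bar g\in\{\bar u,\bar v,\bar\zeta\}$ solves
$$\partial_t\bar g+\operatorname{div}(b\bar g)=w\cdot\nabla\bar g,$$
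and $\|w(t)\cdot\nabla\bar g(t)\|_{L^2}\le\frac14\|w(t)\|_V$ by (10). Formula (2) for $\bar u$ and $\bar\zeta$ gives
$$\|U(t)-\bar u(t)\|_{L^2}+\|\zeta(t)-\bar\zeta(t)\|_{L^2}\le\tfrac12\|w\|_Y .$$
Formula (2) for $\bar v$, multiplied by $u_0$ and integrated, gives
$$\int(U+z)(1)\,u_T=\int u_0\,\bar v(0)+\int_0^1\!\!\int(U+z)\,w\cdot\nabla\bar v .$$
Together with (3) and (11), this shows
$$J(b)-J(\bar b)=\tfrac12\|w\|_Y^2-\int_0^1\!\!\int(U-\bar u+z)\,w\cdot\nabla\bar v .$$
Where $\nabla\bar v\ne0$, we have $|z|\le\zeta=\zeta-\bar\zeta$. The last integral is therefore at most $\frac18\|w\|_Y^2$, and $J(b)-J(\bar b)\ge\frac38\|w\|_Y^2$. ∎

### 4.2 Stokes Equations with a Concentrated Force

For the disc, put $\Omega_\infty=\{x_2>0\}$ and $Ex=x_2e_1$. For $\mathbb R^d$, put $\Omega_\infty=\mathbb R^d\setminus\{0\}$ and $E=\operatorname{diag}(-1,\dots,-1,d-1)$. In $\mathbb R^d$ we call sets and functions *symmetric* if they are invariant under $O(d-1)\times O(1)$, and vector fields symmetric if they are equivariant. For the disc this word imposes no condition.

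For a force $F$ and $r>0$, define $S_rF\in V$ by
$$\langle S_rF,w\rangle_V=\int r^{-1}F(x/r)\cdot w\,dx\qquad(w\in V).$$

**Lemma 5.** *Let $D\subset\Omega_\infty$ be compact. The following statements hold for small $r$, uniformly over symmetric $F$ supported in $D$ with $|F|\le1$. Write $b=S_rF$.*

1. *$\|b\|_V\le C_Dr^{d/2}$, $\|\nabla b\|_{L^\infty}\le C_D$, and $[\nabla b]_{1/2}\le C_Dr^{-1/2}$ on $\bar\Omega$.*
2. *As $r\to0$, $b\to0$ in $C^1$ on compact subsets of $\Omega\setminus\{0\}$.*
3. *$b(0)=0$ and $\nabla b(0)=\kappa_r(F)E$ for a scalar $\kappa_r(F)$. As $r\to0$,*
$$\kappa_r(F)\to\int F\cdot W\,dy,\qquad W(y)=c_d\,\frac{(y\cdot Ey)\,y}{|y|^{d+2}},\quad c_d>0 .$$

*Proof.* The first bound follows from (10). The $W^{2,p}$ estimate for the Stokes system [16, Chapter IV] with $p=2d$ gives $\|b\|_{W^{2,2d}(\Omega)}\le C_Dr^{-1/2}$; in $\mathbb R^d$ this is the usual multiplier estimate. Morrey's inequality gives the third bound. The second follows from
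$$\|\nabla b\|_{L^\infty}\le C\big(r^{1/2}[\nabla b]_{1/2}+r^{-d/2}\|\nabla b\|_{L^2}\big).$$
In $\Omega\setminus rD$ we have $\Delta(\mu-\Delta)b=0$, so interior estimates prove statement 2.

For the disc, the boundary condition and incompressibility force $b(0)=0$ and $\nabla b(0)=\kappa_r(F) E$. Write $b=\operatorname{curl}\psi$ with $\psi\in H_0^2(\Omega)$. Then $\kappa_r(F)=\partial_2^2\psi(0)$ and
$$\psi(x)=\int r^{-1}F(y/r)\cdot\operatorname{curl}_yG(x,y)\,dy,$$
where $G$ is the clamped biharmonic Green function. Boggio's formula [17] reads
$$G(x,y)=\frac{|x-y|^2}{16\pi}\big(\varrho-\log(1+\varrho)\big),\qquad \varrho=\frac{(2x_2-|x|^2)(2y_2-|y|^2)}{|x-y|^2}.$$
Thus
$$\partial_{x_2}^2G(0,ry)=\frac{(2y_2-r|y|^2)^2}{4\pi|y|^2}\longrightarrow\frac{y_2^2}{\pi|y|^2}\quad\text{in }C^1(D).$$
The curl of the limit is $W$, with $c_2=2/\pi$.

For $\mathbb R^d$, symmetry and incompressibility force $b(0)=0$ and $\nabla b(0)=\kappa_r(F) E$. Let $B=\mathcal O*F$, with the Oseen tensor
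$$\mathcal O(x)=\frac1{2|S^{d-1}|}\Big(\frac{\mathrm{Id}}{(d-2)|x|^{d-2}}+\frac{x\otimes x}{|x|^d}\Big).$$
Since $E$ is symmetric and trace free, differentiation gives
$$E:\nabla B(0)=\frac d{2|S^{d-1}|}\int\frac{(y\cdot Ey)\,y\cdot F(y)}{|y|^{d+2}}\,dy .$$
Moreover $r^{-1}b(r\,\cdot)=B-r^2(r^2-\Delta)^{-1}B$. The operator in the last term is convolution with $r^dk(r\,\cdot)$ for a fixed $k\in L^1$. As $|\nabla B(x)|\le C_D(1+|x|)^{1-d}$, dominated convergence shows that $\nabla b(0)\to\nabla B(0)$, uniformly in $F$. ∎

The field $W$ is radial. This lets us find a pattern which produces strain of a fixed sign, however much it has already been deformed.

**Lemma 6.** *There are symmetric $f,g\in C_c^\infty(\Omega_\infty)$ with $|f|,|g|\le1$ such that the continuous function*
$$R(\theta)=\int(f\circ e^{-\theta E})\,\nabla(g\circ e^{-\theta E})\cdot W\,dy$$
*satisfies $0<R(\theta)\le\frac12$ for all $\theta\ge0$.*

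*Proof.* The cone $\Gamma=\{y\in\Omega_\infty:y\cdot Ey>0\}$ satisfies $e^{\theta E}\Gamma\subset\Gamma$ for $\theta\ge0$. Choose a smooth symmetric $\beta\not\equiv0$ on the unit sphere with support in $\Gamma$. Choose $f_1,g_1\in C_c^\infty(0,\infty)$ with $\int f_1g_1'>0$, and set
$$f(y)=\beta(y/|y|)f_1(|y|),\qquad g(y)=\beta(y/|y|)g_1(|y|).$$
Linear maps send rays to rays, so polar coordinates give
$$R(\theta)=c_d\Big(\int f_1g_1'\Big)\int_{S^{d-1}}(\omega\cdot E\omega)\,\beta\Big(\frac{e^{-\theta E}\omega}{|e^{-\theta E}\omega|}\Big)^2d\omega .$$
The integrand is nonzero only for $\omega\in e^{\theta E}\Gamma\subset\Gamma$. Hence $R$ is positive and bounded. Multiplying $\beta$ by a small constant finishes the proof. ∎

### 4.3 Construction of the Images

**Theorem 3 (Loss of $BV$).** *Let $s=1$, and let $\Omega$ be a disc in setting (A), or $\mathbb R^d$ with $d\ge3$ in setting (B). For all $T,\lambda,\varepsilon>0$ there are $u_0,u_T\in C(\bar\Omega)\cap W^{1,1}(\Omega)$, with bounded support and $|u_0|,|u_T|\le\varepsilon$, such that (1) has exactly one minimizer, and its state satisfies*
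$$u(t)\notin BV(\Omega)\qquad\text{for every }t\in(0,T].$$

*Proof.* By translation and scaling we may use the normalizations of this section and assume $\varepsilon\le1$. Take $f,g$ from Lemma 6. Fix a nonzero $\zeta\in C_c^\infty(\Omega_\infty)$ with $0\le\zeta\le1$ whose support is disjoint from those of $f$ and $g$. Let $Q\Subset\Omega_\infty$ be a symmetric open set containing the three supports. We will place copies of these patterns at scales $r_k$, with amplitudes $\sqrt{a_k}$.

*Step 1: amplitudes.* Given $a_1,\dots,a_{k-1}$, let $n_k=\lceil\sum_{j<k}a_j\rceil$. All choices in this step are made to depend only on the integer $n_k$.

Choose a compact symmetric $D_k\subset\Omega_\infty$ whose interior contains $e^{\theta E}\bar Q$ for $0\le\theta\le n_k$. Consider a divergence-free field $B$ such that, for a.e. $t\in(0,1)$,
$$\|B(t,x)-\kappa(t)Ex\|_{C^1(D_k)}\le\epsilon_k,\qquad0\le\kappa(t)\le n_k. \tag{12}$$
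Put $\theta(t)=\int_0^t\kappa$. For small $\epsilon_k$, Gronwall's lemma shows that the flow $X_t$ of $B$ maps $Q$ into the interior of $D_k$ and is within $C(n_k)\epsilon_k$ of $e^{\theta(t)E}$ in $C^1(Q)$. We can therefore fix $\epsilon_k>0$ and $\Lambda_k<\infty$ such that (12) implies
$$|(DX_t)^{-1}-e^{-\theta(t)E}|\le1\ \text{ on }Q,\qquad|\nabla(\varphi\circ X_t^{-1})|\le\Lambda_k\quad(\varphi=f,g,\zeta), \tag{13}$$
$$\Big|\int(f\circ X_t^{-1})\nabla(g\circ X_t^{-1})\cdot W-R(\theta(t))\Big|\le\tfrac14R(\theta(t)). \tag{14}$$
The transported patterns are extended by zero outside $X_t(Q)$.

With $\rho_k=\max_{D_k}|x|$, choose $a_k>0$ so small that
$$\sqrt{a_k}\le\frac\varepsilon{1+n_k},\qquad\sqrt{a_k}\,\Lambda_k\rho_k\le\frac18,\qquad a_k\Lambda_kC_{D_k}(1+\rho_k)\le\frac{\epsilon_k}3. \tag{15}$$
If $\sum a_k$ were finite, then $n_k$, and hence $a_k$, would eventually be constant, which is absurd. So $\sum a_k=\infty$, and then $a_k\to0$ by (15).

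*Step 2: scales.* Call $F_k$ admissible if it is symmetric, supported in $D_k$, and bounded by $\Lambda_k$. Write $b_k=a_kS_{r_k}F_k$, and let $b^{[r]}(x)=r^{-1}b(rx)$.

Choose the $r_k$ successively, each so small that Lemma 5 applies, $r_k^{d-1}\Lambda_k|D_k|\le2^{-k}$, and $r_kD_k$ lies in $\Omega\cap B_{2^{-k}}(0)$ and misses the earlier sets $r_jD_j$. We also require, for all admissible forces and all $j<k$,
$$\|b_k\|_V\le2^{-k},\qquad\Big|\kappa_{r_k}(F_k)-\int F_k\cdot W\Big|\le\frac14\min_{[0,n_k]}R, \tag{16}$$
$$\|b_j^{[r_k]}-a_j\kappa_{r_j}(F_j)Ex\|_{C^1(D_k)}\le\frac{\epsilon_k}{3k},\qquad\|b_k^{[r_j]}\|_{C^1(D_j)}\le2^{-k}\frac{\epsilon_j}3. \tag{17}$$
Lemma 5 makes all of this possible. For the first condition in (17), use the Hölder bound on $\nabla b_j$, whose scale $r_j$ is already fixed.

*Step 3: a fixed point.* Let $\mathcal C_k$ be the set of $F_k\in L^\infty((0,1)\times D_k)^d$ such that $F_k(t)$ is admissible and $0\le\kappa_{r_k}(F_k(t))\le1$ for a.e. $t$. The functional $\kappa_{r_k}$ is linear and continuous on $L^{2d}$. So $\mathcal C=\prod_k\mathcal C_k$ is nonempty, convex, compact and metrizable in the product of the weak* topologies.

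For $(F_k)\in\mathcal C$, the field $b=\sum_k b_k$ lies in $Y$ by (16). By (15) and (17), $b^{[r_k]}$ satisfies (12) with
$$\kappa(t)=\sum_{j<k}a_j\kappa_{r_j}(F_j(t)).$$
Indeed, the terms $j<k$, $j=k$ and $j>k$ each contribute an error of at most $\epsilon_k/3$. Let $\theta_k(t)$ be the integral of this $\kappa$, let $X_t^k$ be the flow of $b^{[r_k]}$ on $Q$, and define
$$\tilde F_k(t)=\big(f\circ(X_t^k)^{-1}\big)\nabla\big(g\circ(X_t^k)^{-1}\big).$$
These forces are admissible by (13) and symmetry. By (14) and (16),
$$\tfrac12R(\theta_k(t))\le\kappa_{r_k}(\tilde F_k(t))\le\tfrac32R(\theta_k(t))\le1. \tag{18}$$
Hence $(F_k)\mapsto(\tilde F_k)$ maps $\mathcal C$ into itself.

This map is continuous. Along a convergent sequence in $\mathcal C$, the fields $b^{[r_k]}$ are bounded in $L^\infty(0,1;C^1(D_k))$. Their time integrals converge at each point, since point values of $S_{r_j}F$ are continuous linear functionals on $L^{2d}$ and (17) controls the tails. So the flows converge uniformly. The transported patterns are equi-Lipschitz; they therefore converge uniformly, and their gradients converge weakly*. Thus $\tilde F_k$ converges weakly*.

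The Schauder–Tychonoff theorem now gives a fixed point. Denote its velocity by $\bar b$, and set
$$\bar u(t,x)=\sum_k\sqrt{a_k}\,\big(f\circ(X_t^k)^{-1}\big)(x/r_k).$$
Define $\bar v$ and $\bar\zeta$ in the same way from $g$ and $\zeta$. All three functions are transported by $\bar b$. They are continuous because $a_k\to0$. They lie in $W^{1,1}$ by the choice of $r_k$, and their gradients are bounded by $1/(8|x|)$ by (13) and (15). Disjointness of supports gives $\bar\zeta\nabla\bar v=0$ and
$$\bar u\nabla\bar v=\sum_ka_kr_k^{-1}F_k(t,x/r_k).$$
This yields (11), the sum being justified by (10). So Lemma 4 applies.

*Step 4: unbounded stretching.* Each $\theta_k$ is nondecreasing in $t$. At the fixed point, (18) gives
$$\theta_{k+1}(t)-\theta_k(t)\ge\tfrac12\,a_k\,t\min_{[0,\theta_k(t)]}R .$$
Since $R>0$ and $\sum a_k=\infty$, it follows that $\theta_k(t)\to\infty$ for each $t>0$. Choose $k_1<k_2<\dots$ with $\theta_{k_m}(1/m)\ge4^m+1$. In both settings $|e^{-\theta E^{\top}}e_1|\ge\theta$. By (13),
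$$|(DX_t^{k_m})^{-\top}e_1|\ge4^m\quad\text{on }Q\qquad(1/m\le t\le1). \tag{19}$$

With $k=k_m$, define
$$z_m(r_kx)=2^{-m}r_k^{1-d}\,\ell_m^{-1}\zeta(x)\sin(\ell_mx_1),$$
where $\ell_m\ge1$ is so large that $|z_m|\le\bar\zeta(0)$. Then $\|\nabla z_m\|_{L^1}\le C2^{-m}$. Let $z_m(t)$ be its transport by $\bar b$. For $t\ge1/m$, (13) and (19) give
$$\|\nabla z_m(t)\|_{L^1}\ge2^{-m}\Big(4^m\int\zeta\,|\cos(\ell_mx_1)|\,dx-\frac{C(n_k)}{\ell_m}\Big).$$
The integral tends to $\frac2\pi\int\zeta$ as $\ell_m\to\infty$. After increasing $\ell_m$, the right side is at least $2^{m-1}\int\zeta$.

Finally, put $u_0=\bar u(0)+\sum_mz_m$ and $u_T=\bar v(1)$. These images are continuous, belong to $W^{1,1}$, have bounded support and are bounded by $\varepsilon$. By Lemma 4, $\bar b$ is the unique minimizer. Its state is $\bar u(t)+\sum_mz_m(t)$. The first term belongs to $W^{1,1}$. The $z_m(t)$ have disjoint compact supports in $\Omega$, so their sum has infinite total variation for every $t>0$. ∎

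**Remark 2.** In [9] the forward and backward interpolations are averaged. Exchanging the images and reversing the velocity in time preserves $J$. So in this example the backward interpolation, read in forward time, is $\bar v(t)\in W^{1,1}$. The average also fails to be in $BV$.

## 5 Conclusion and Outlook

For bounded images and time-dependent incompressible flows, minimality supplies the regularity that is usually imposed through Sobolev embedding. On a disc and on $\mathbb R^d$ with $d\ge3$, the answer among orders $s\ge1$ is complete: optimal interpolation preserves $BV$ for all bounded $BV$ images if and only if $s>1$.

Several cases remain untreated. Theorem 2 does not cover domains with corners. The planar example is singular at a boundary point, and it would be interesting to know whether $BV$ can also be lost in the interior of a planar domain, where (10) fails. Finally, the images in Theorem 3 are not smooth. We do not know whether an $H^1$-optimal flow between smooth images can be singular.

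## References

1. Aizenman, M.: A sufficient condition for the avoidance of sets by measure preserving flows in $\mathbb R^n$. Duke Math. J. 45 (1978)
2. Alberti, G., Crippa, G., Mazzucato, A.L.: Loss of regularity for the continuity equation with non-Lipschitz velocity field. Ann. PDE 5 (2019)
3. Alt, H.W., Caffarelli, L.A.: Existence and regularity for a minimum problem with free boundary. J. Reine Angew. Math. 325 (1981)
4. Borzì, A., Ito, K., Kunisch, K.: Optimal control formulation for determining optical flow. SIAM J. Sci. Comput. 24 (2002)
5. Bourgain, J., Li, D.: Strong ill-posedness of the incompressible Euler equation in borderline Sobolev spaces. Invent. Math. 201 (2015)
6. Bruveris, M., Vialard, F.-X.: On completeness of groups of diffeomorphisms. J. Eur. Math. Soc. 19 (2017)
7. Campanato, S.: Proprietà di hölderianità di alcune classi di funzioni. Ann. Scuola Norm. Sup. Pisa 17 (1963)
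8. Chen, K.: Optimal control based image sequence interpolation. Ph.D. thesis, Universität Bremen (2011)
9. Chen, K., Lorenz, D.A.: Image sequence interpolation using optimal control. arXiv:1008.0548 (2010)
10. Colombini, F., Luo, T., Rauch, J.: Nearly Lipschitzean divergence free transport propagates neither continuity nor BV regularity. Commun. Math. Sci. 2 (2004)
11. Crippa, G., De Lellis, C.: Estimates and regularity results for the DiPerna–Lions flow. J. Reine Angew. Math. 616 (2008)
12. De Philippis, G., Hirsch, J., Nahon, M.: Optimal regularity for vectorial, higher order and non-minimizing Bernoulli problems. arXiv:2609.12180 (2026)
13. DiPerna, R.J., Lions, P.-L.: Ordinary differential equations, transport theory and Sobolev spaces. Invent. Math. 98 (1989)
14. Dupuis, P., Grenander, U., Miller, M.I.: Variational problems on flows of diffeomorphisms for image matching. Quart. Appl. Math. 56 (1998)
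15. Emerick, M., Igraszek, J., Bamieh, B.: Fluid mixing and incompressible optimal transport. arXiv:2610.09235 (2026)
16. Galdi, G.P.: An Introduction to the Mathematical Theory of the Navier–Stokes Equations, 2nd edn. Springer (2011)
17. Gazzola, F., Grunau, H.-C., Sweers, G.: Polyharmonic Boundary Value Problems. Springer (2010)
18. Goldman, M., Otto, F.: A variational proof of partial regularity for optimal transportation maps. Ann. Sci. Éc. Norm. Supér. 53 (2020)
19. Grubb, G.: Fractional Laplacians on domains, a development of Hörmander's theory of $\mu$-transmission pseudodifferential operators. Adv. Math. 268 (2015); arXiv:1310.0951
20. Jarde, P., Ulbrich, M.: Existence of minimizers for optical flow based optimal control problems under mild regularity assumptions. Control Cybernet. 48 (2019)
21. Kiselev, A., Šverák, V.: Small scale creation for solutions of the incompressible two-dimensional Euler equation. Ann. of Math. 180 (2014)
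22. Mang, A., Biros, G.: Constrained $H^1$-regularization schemes for diffeomorphic image registration. SIAM J. Imaging Sci. 9 (2016)
23. Trouvé, A.: Diffeomorphisms groups and pattern matching in image analysis. Int. J. Comput. Vis. 28 (1998)
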